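\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\one{\mathbf{1}}
\def\PP{\mathcal{P}}
\def\QQ{\mathcal{Q}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}

\title{On the Valleys of the Overlap Probability Distribution in
the Sherrington--Kirkpatrick Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the zero field Sherrington--Kirkpatrick model with Gaussian
couplings, at any fixed temperature $0<T<T_c$, in the range
$|q|<q_{EA}$ where the large deviation rate of the overlap vanishes.
We prove that finite samples have valleys there whose depth grows at
least as a power of $N$. At $q=0$ we show that $-\log P_{N,J}(0)$ is
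typically at least of the order of the sample to sample fluctuation of
$\log Z$, which a recent theorem identifies as $N^{1/6}$. For every
$|q|<q_{EA}$ the Franz--Parisi potential is typically at least
$N^{2/15-o(1)}$. On shrinking windows of Parisi weight above
$N^{-2/15+o(1)}$ we prove a local form of Parisi's law for $P_N(q)$,
and we find the limiting law of the potential. It follows that single
spin flip dynamics started in equilibrium is trapped for stretched
exponential times. The main tool is a Parisi formula for
$\log\E Z^n$, $0<n<1$, with error $O(N^{1/5}\log^2N)$.
\end{abstract}

\section{Introduction\label{S-INT}}

The infinite volume description of the Sherrington--Kirkpatrick (SK)
model is now largely proved. The free energy is given by Parisi's
formula \cite{Gu,Ta06}. In zero field and below $T_c$ the Parisi
measure $\mu$ has support $[0,q_{EA}]$ \cite{Lo1}, and it is the limit
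of the averaged law of the absolute overlap \cite{AL2}. Much less is
known about the barriers that separate the states of a finite sample,
and hence about the time scales of the model.

Billoire, Franz and Marinari \cite{BFM} used the coupled replica
method of \cite{FPV} to study the cost of holding two replicas at
overlap $q$. At order $N$ they find a cubic cost for $|q|>q_{EA}$ and
no cost for $|q|<q_{EA}$. They also ask whether the logarithm of the
overlap distribution can be exchanged with the disorder average. In
this article we look at the flat branch $|q|<q_{EA}$. There the
question concerns the next order in $N$, which is the order of the
barriers.

Heuristics and simulations suggest barriers of order $N^{1/3}$
\cite{RM,BM,BJ}. Exponentially slow mixing has been proved for some
mixed $p$-spin models \cite{BAJ}, and for the SK model at very low
temperature \cite{Se}, but these results concern the worst initial
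state. We are interested in the barriers around typical equilibrium
configurations, at every $T<T_c$.

Let $N$ be even and let the $g_{ij}$ be independent standard Gaussians.
For $\sigma,\rho\in\{-1,1\}^N$ put
$$
H(\sigma)=\frac{\beta}{\sqrt{2N}}\sum_{i,j}g_{ij}\sigma_i\sigma_j ,
\qquad Z=\sum_\sigma e^{H(\sigma)},\qquad
R(\sigma,\rho)=\frac{\sigma\cdot\rho}{N}.
$$
The critical point is $\beta=1$, and $\langle\cdot\rangle$ is the Gibbs
average. For $A\subset[0,1]$ define
$$
\nu_\sigma(A)=\frac1Z\sum_{\rho:\,|R(\sigma,\rho)|\in A}e^{H(\rho)},\quad
P_{N,J}(A)=\langle\nu_\sigma(A)\rangle,\quad P_N(A)=\E P_{N,J}(A).
$$
When $\sigma$ is drawn from the Gibbs measure, the random variable
$V(A)=-\log\nu_\sigma(A)$ is the Franz--Parisi potential \cite{FP},
not divided by $N$. The symbol $\Pr$ covers both the disorder and the
spins. Positive constants $c,C$ depend only on $\beta$.

The first result compares the valley at zero overlap with the
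fluctuations of the free energy.

\begin{theorem}\label{T1}
Let $\kappa_N$ be the standard deviation of $\log Z$. Let $\beta>0$
and $\delta\ge0$ satisfy $12\beta^2N\delta^2\le\kappa_N$, and put
$B=-\log P_{N,J}([0,\delta])$. Then, for all $x\ge0$,
\begin{equation}\label{E-T1}
\E B\ge\frac{\kappa_N}{24}-1,\qquad
\Pr(B\le x)\le\frac{96\,(x+2)}{\kappa_N}.
\end{equation}
\end{theorem}

The preprint \cite{OA1} proves that $\kappa_N^2/N^{1/3}$ has a finite
positive limit for every $\beta>1$. With this input,
\begin{equation}\label{E-SIXTH}
\Pr(B\le x)\le C\,x\,N^{-1/6}
\qquad(\beta>1,\ x\ge1,\ \delta\le cN^{-5/12}).
\end{equation}
We will see that (\ref{E-SIXTH}) also holds for the $\pm1$ couplings
simulated in \cite{BFM}, with $C/x$ added on the right.

The second result covers the whole flat branch, and does not use
\cite{OA1}. Set
$$
\delta_N=N^{-2/15}(\log N)^{1/3}.
$$

\begin{theorem}\label{T2}
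Let $\beta>1$. Let $A\subset[0,1]$ be a closed interval, possibly a
point, whose endpoints are at distance at least $\delta_N$ from
$q_{EA}$. Then, for all $x\ge0$,
\begin{gather}
|P_N(A)-\mu(A)|\le C\delta_N,\label{E-LOCAL}\\
\Pr(V(A)\le x)\le2(x+1)\big(\mu(A)+C\delta_N\big),\label{E-LOW}\\
\Pr(V(A)\ge x)\le2e^{-xP_N(A)}.\label{E-UP}
\end{gather}
If $A_N$ are such intervals, with $\mu(A_N)\to0$ and
$\mu(A_N)/\delta_N\to\infty$, then $\mu(A_N)V(A_N)$ converges in law
to an exponential variable of mean one.
\end{theorem}

So at any single value $q\le q_{EA}-\delta_N$ the potential is
typically at least of order $1/\delta_N$. On the windows $A_N$ the
annealed cost $-\log P_N(A_N)$ is only logarithmic in $1/\mu(A_N)$,
while the typical cost $V(A_N)$ is of order $1/\mu(A_N)$. For a fixed
window and $N\to\infty$ the law of $\nu_\sigma(A)$ follows from the
Ghirlanda--Guerra identities of \cite{AL2}. What is new here is that
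the window may shrink as a power of $N$.

The estimate behind Theorem \ref{T2} also gives a finite size Parisi
formula. Let $\PP_n$ be the infimum of the Parisi functional, recalled
in section \ref{S-PAR}, over order parameters $\zeta\ge n$.

\begin{theorem}\label{T3}
For $\beta>0$ and $1/N\le n<1$,
$$
0\le nN\PP_n-\log\E Z^n\le CN^{1/5}\log^2N .
$$
\end{theorem}

The first inequality and the limit $N\to\infty$ are in \cite{Ta07}.
For fixed $n$ the error is well below the order $N^{1/3}$ proposed in
\cite{ABMM} for the correction to $\E\log Z$. We make no such claim for
$\E\log Z$ itself.

Several ideas are borrowed. Aronow and Lopatto \cite{AL1}, in their
quantitative Parisi formula, pin one configuration to obtain a
log-concave law for the disorder. They also add an exponential
variable to $\log Z$ to make its density log-concave; see also
\cite{OA2}, and \cite{Ch} for a related convexity. That orthogonal
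replicas have smaller joint fluctuations is central in Subag's work
\cite{Su}. Our interpolation is that of Guerra \cite{Gu}, in the form
of \cite{ASS}. We apply it to a negative moment of the pinned model,
where it produces a \emph{lower} bound on $\E Z^n$.

\section{The Valley of $P_{N,J}(q)$ at $q=0$\label{S-ZERO}}

Write $b=\beta^2$, so that
$\E H(\sigma)H(\rho)=NbR(\sigma,\rho)^2/2$. We use two classical
theorems throughout.

\begin{itemize}
\item Pr\'ekopa \cite{Pr}: a marginal of a log-concave function is
log-concave.
\item Kahane \cite{Ka}: let $\chi,\chi'$ be centered Gaussian vectors
with equal variances and $\E\chi_i\chi_j\ge\E\chi_i'\chi_j'$. If
$w_i>0$ and $\psi$ is convex, with at most power growth at $0$ and
$\infty$, then
$\E\psi(\sum w_ie^{\chi_i})\ge\E\psi(\sum w_ie^{\chi_i'})$.
\end{itemize}

We also use gauge symmetry. Suppose that $f(g,\sigma)$ is unchanged by
$g_{ij}\to s_is_jg_{ij}$, $\sigma_i\to s_i\sigma_i$ for all signs
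$s_i$. Then, with $\one=(1,\dots,1)$,
\begin{equation}\label{E-GAUGE}
\E\sum_\sigma e^{H(\sigma)}f(g,\sigma)=2^N\,\E\,e^{H(\one)}f(g,\one).
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $F=\log Z$ and
$$
G=\log\sum_{|R(\sigma,\rho)|\le\delta}e^{H(\sigma)+H(\rho)},
$$
so that $B=2F-G\ge0$. Both $F$ and $G$ are convex and gauge invariant
functions of $g$. Let $\mathsf e$ be an independent exponential
variable of mean one, and put $\hat F=F+\mathsf e$ and
$\hat B=2\hat F-G=B+2\mathsf e$.

\emph{Log-concavity.} By (\ref{E-GAUGE}),
$$
\Pr(\hat F\in dt,\ \hat B\ge y)
=2^N\,\E\big[e^{H(\one)-t}\,1\{F\le t,\ G\le2t-y\}\big]\,dt .
$$
The integrand, including the Gaussian density, is log-concave in
$(g,t,y)$. Hence $y\mapsto\Pr(\hat B\ge y)$ is log-concave. Taking
$y=0$, we see that the density of $\hat F$ is log-concave too.

A log-concave density on the line is bounded by the inverse of its
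standard deviation \cite[Lemma 5.5]{LV}. So the density of $\hat F$ is
at most $1/\kappa_N$. Let $t_0$ be the median of $\hat F$, let
$a=\hat F-t_0$, and let $a'$ be an independent copy of $a$. Since
$a_++a'_+-(a+a')_+=\min(|a|,|a'|)1\{aa'<0\}$,
\begin{equation}\label{E-GAP}
2\E a_+-\E(a+a')_+\ge
2\int_0^{\kappa_N/2}\Big(\frac12-\frac t{\kappa_N}\Big)^2dt
=\frac{\kappa_N}{12}.
\end{equation}

\emph{Comparison with two independent samples.} Let $H'$ be an
independent copy of $H$, with free energy $F'$. Let
$\gamma_{\sigma\rho}$ be independent standard Gaussians. On the pairs
with $|R(\sigma,\rho)|\le\delta$ consider the two processes
$$
H(\sigma)+H(\rho),\qquad
H(\sigma)+H'(\rho)+\sqrt{Nb}\,R(\sigma,\rho)\gamma_{\sigma\rho}.
$$
They have equal variances. The first has larger covariances, because
the covariance of $H$ is nonnegative.

Put $\phi(t)=\E(t+\mathsf e-2t_0)_+$. Then
$\phi'(t)=\min(1,e^{t-2t_0})$, so $z\mapsto\phi(\log z)$ is increasing
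and concave. Apply Kahane's inequality, then Jensen's inequality in
$\gamma$, and then drop the constraint on the pairs. This gives
$$
\E\phi(G)\le\E\phi\big(F+F'+Nb\delta^2/2\big)
\le\E(a+a')_++Nb\delta^2/2 .
$$
On the other hand $2a=(G+\mathsf e-2t_0)+B+\mathsf e$, so
$2\E a_+\le\E\phi(G)+\E B+1$. With (\ref{E-GAP}) and
$Nb\delta^2/2\le\kappa_N/24$ we obtain the first bound in
(\ref{E-T1}).

\emph{From the mean to typical samples.} Fix $y>0$ and let
$\alpha=\Pr(\hat B<y)$, which we may assume positive. Since
$\Pr(\hat B\ge0)=1$, log-concavity gives
$\Pr(\hat B\ge y')\le e^{-\alpha y'/y}$ for $y'\ge y$. Thus
$\kappa_N/24\le\E\hat B\le2y/\alpha$. Finally
$\Pr(B\le x)\le2\Pr(\hat B<x+2)$, because $\Pr(\mathsf e<1)>1/2$.
This proves the second bound.
\end{proof}

To pass to $\pm1$ couplings, note that $B$ depends only on
$J_{ij}=(g_{ij}+g_{ji})/\sqrt2$, $i<j$. Its $l$-th derivative in
$J_{ij}$ is a difference of cumulants, bounded by $CN^{-l/2}$ for
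$1\le l\le4$. Let $\psi$ be smooth with
$1_{(-\infty,1]}\le\psi\le1_{(-\infty,2]}$. For $x\ge1$ the fourth
derivative of $\psi(B/x)$ in $J_{ij}$ is at most $C/(xN^2)$. Gaussians
and random signs have the same first three moments. Replacing the
$J_{ij}$ one at a time therefore changes $\E\psi(B/x)$ by at most $C/x$
in total, which proves the statement made after (\ref{E-SIXTH}).

\section{The Valleys for $|q|<q_{EA}$\label{S-FLAT}}

\subsection{The Parisi functional\label{S-PAR}}

An order parameter is a nondecreasing right continuous function
$\zeta:[0,1]\to[0,1]$. Let $W$ be a Brownian motion with
$\E W_u^2=bu$, and define
\begin{gather*}
\partial_u\Phi+\frac b2\big(\Phi_{xx}+\zeta\Phi_x^2\big)=0,\qquad
\Phi(1,x)=\log2\cosh x,\\
\PP(\zeta)=\Phi(0,0)-\frac b2\int_0^1u\zeta(u)\,du,\\
dX_u=b\zeta(u)m_u\,du+dW_u,\quad X_0=0,\quad m_u=\Phi_x(u,X_u),\quad
\Gamma(u)=\E m_u^2 .
\end{gather*}
We need the following known facts. Their constants do not depend on
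$\zeta$.

\begin{enumerate}
\item[(F1)] $\Phi$ is nonnegative and even in $x$, with $|\Phi_x|\le1$
and $c\cosh^{-2}x\le\Phi_{xx}\le1$. Each $x$-derivative of $\Phi$ is
bounded, and is Lipschitz in $u$ and in $\zeta\in L^1$. The same holds
for expectations of polynomials in these derivatives at $(u,X_u)$.
Moreover $dm_u=\Phi_{xx}\,dW_u$, and
$$
\Gamma'=b\,\E\Phi_{xx}^2,\qquad
\Gamma''=b^2\,\E\big(\Phi_{xxx}^2-2\zeta\Phi_{xx}^3\big)\quad\mbox{a.e.}
$$
See \cite[Lemmas 2.1 and 3.1]{Lo2} and their proofs.

\item[(F2)] The derivative of $\PP$ in an admissible direction
$\dot\zeta$ is $\frac b2\int\dot\zeta(u)(\Gamma(u)-u)\,du$
\cite[Section 2]{Lo2}. By \cite{AC},
$$
\Phi(0,0)=\max_v\E\Big[\log2\cosh\Big(W_1+b\int_0^1\zeta v\,du\Big)
-\frac b2\int_0^1\zeta v^2du\Big]
$$
over adapted $v$ with $|v|\le1$, and the maximum is attained at $v=m$.

\item[(F3)] For $\beta>1$ the minimizer of $\PP$ is
$\zeta_*(u)=\mu([0,u])$, where $\mu$ has support $[0,q_{EA}]$ and
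$0<q_{EA}<1$. On this support $\Gamma_*(u)=u$ \cite{Lo1}.

\item[(F4)] If $0<n<1$ and $\zeta\ge n$, then
$\log\E Z^n\le nN\PP(\zeta)$ \cite{Gu,Ta07}.
\end{enumerate}

For a function $f$ on $[0,1]$ put
$\|f\|^2=\int_0^1\big(\int_u^1f\big)^2du$. Part (b) of the next lemma
is the easy half of the fifth order law of \cite{PR,Pei}. Part (c) is a
quantitative form of the convexity argument of \cite{AC}.

\begin{lemma}\label{L-PAR}
Let $\beta>1$. Then:
\begin{enumerate}
\item[(a)] $\zeta_*(0)=0$, and $\zeta_*$ is Lipschitz on $[0,q_{EA})$;
\item[(b)] $\PP_n\le\PP_0+Cn^5$;
\item[(c)] $\PP(\zeta)\ge\PP_0+c\|\zeta-\zeta_*\|^2$ for every $\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Here $\Phi$, $X$ and $m$ refer to $\zeta_*$.

(a) On $[0,q_{EA})$ we have $\Gamma_*''=0$, so
$\zeta_*=\E\Phi_{xxx}^2/(2\E\Phi_{xx}^3)$. This is Lipschitz by (F1).
It vanishes at $u=0$ because $\Phi_{xxx}$ is odd.

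(b) We first show that $\zeta_*(u)\ge cu$ for small $u$. The PDE shows
that $\Phi_{xxx}\exp(3b\int\zeta_*\Phi_{xx})$ is a martingale along
$X$. Start $X$ from $x\in(0,1]$ at time $u\le1/2$, and stop it at $0$,
where $\Phi_{xxx}$ vanishes. Then
$$
-\Phi_{xxx}(u,x)\ge
\E\big[2\tanh X_1\cosh^{-2}X_1;\ X>0\mbox{ on }[u,1]\big]\ge cx .
$$
For the last step, note that the drift lies in $[0,b]$ while $X>0$, and
that $x+W_\cdot-W_u$ stays positive and ends in $[1,2]$ with
probability at least $cx$. The formula in (a) now gives
$\zeta_*(u)\ge c\,\E[X_u^2;|X_u|\le1]\ge cu$.

We may assume that $n$ is small. Then $f=(n-\zeta_*)_+$ is at most $n$
and is supported in $[0,Cn]\subset[0,q_{EA}]$. Along the segment from
$\zeta_*$ to $\zeta_*+f$ we have $|\Gamma'-\Gamma_*'|\le Cn^2$ and
$\Gamma(0)=0$. Hence $|\Gamma(u)-u|\le Cn^3$ on the support of $f$,
and (F2) gives (b).

(c) Put $f=\zeta-\zeta_*$ and
$$
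\Xi=b\int_0^1fm\,du=b\int_0^1\Big(\int_u^1f\Big)dm_u .
$$
Then $|\Xi|\le b$, $\E\Xi^2\ge c\|f\|^2$ and $\E\Xi^4\le C\|f\|^4$.
Use the control $v=m$ for $\zeta$ in (F2), and expand
$\log\cosh(X_1+\Xi)$ to second order. Since $m_1=\tanh X_1$,
$$
\PP(\zeta)-\PP_0\ge\frac b2\int_0^1f(u)(\Gamma_*(u)-u)\,du
+c\,\E\frac{\Xi^2}{\cosh^2X_1}.
$$
The integral is nonnegative because $\zeta_*$ is the minimizer. By
Cauchy--Schwarz the last expectation is at least
$(\E\Xi^2)^2/\E[\Xi^2\cosh^2X_1]\ge c\|f\|^2$.
\end{proof}

\subsection{A lower bound for the pinned model\label{S-PIN}}

Let $\QQ=\{0,2/N,\dots,1\}$ be the set of absolute overlaps. Let $Z_r$
be the sum of $e^{H(\rho)}$ over $|R(\one,\rho)|=r$. For $0\le n<1$
and $h\in\mathbb R^\QQ$ define
\begin{equation}\label{E-M}
e^{M_n(h)}=\E\Big[Z^n\Big\langle\Big(\sum_re^{h_r}
\nu_\sigma(\{r\})\Big)^{n-1}\Big\rangle\Big]
=2^N\,\E\Big[e^{H(\one)}\Big(\sum_re^{h_r}Z_r\Big)^{n-1}\Big].
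\end{equation}
The second equality is (\ref{E-GAUGE}). The last integrand is
log-concave in $(g,h)$, so $M_n$ is concave. It is also smooth, and
$-\nabla M_n(h)$ is a strictly positive measure on $\QQ$ of mass $1-n$.
For any strictly positive $\pi$ of mass $1-n$ set
$$
\zeta_\pi(u)=n+\pi([0,u]),\qquad
\Lambda_n(\pi)=\sup_h\big[M_n(h)+\pi\cdot h\big].
$$
By concavity,
\begin{equation}\label{E-DUAL}
\Lambda_n(\pi)=M_n(h)+\pi\cdot h\qquad\mbox{when }\pi=-\nabla M_n(h).
\end{equation}

\begin{proposition}\label{P-MAIN}
For $\beta>0$, $1/N\le n<1$ and every such $\pi$,
$$
\Lambda_n(\pi)\ge nN\PP(\zeta_\pi)-CN^{1/5}\log^2N .
$$
\end{proposition}

Theorem \ref{T3} follows from this proposition, (F4), and
(\ref{E-DUAL}) at $h=0$.

\begin{proof}
Write $k=1-n$ and $\zeta=\zeta_\pi$. Let $\Phi$ and $\Gamma$ refer to
$\zeta$, and put $\vartheta_r=\frac b2\int_r^1u\zeta\,du$.

We use trial states described by a vector $\eta\in\mathbb R^\QQ$ and a
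positive semidefinite kernel $Q$ on $\QQ$ with $Q(r,r)=r$. Let $x$ be
a centered Gaussian process with covariance $bQ$, and let
$x_1,\dots,x_N$ be independent copies of it. Put
\begin{gather*}
U=\int\Phi(r,x(r)+\eta_r)\,d\pi(r),\qquad
Y_r=\sum_{i\le N}\Phi(r,x_i(r)+\eta_r),\\
\cC=\log2+\frac b4+\int\Big(r\eta_r-\frac b2r^2+\vartheta_r\Big)d\pi
-\frac b4\iint Q^2\,d\pi\,d\pi,\\
\cA(Q,\eta)=\log\E e^{-U}+\cC .
\end{gather*}

\medskip\noindent\emph{Step 1: interpolation.} We claim that for every
$z\in\mathbb R^\QQ$
\begin{equation}\label{E-STEP1}
\Lambda_n(\pi)\ge\log\Pr(Y_r\le z_r\ \forall r)-\pi\cdot z
+N\cC-C\log^2N .
\end{equation}

Let $Z_r^+\ge Z_r/2$ be the part of $Z_r$ with $R(\one,\rho)=r$. The
weight $e^{H(\one)}$ in (\ref{E-M}) has mean $e^{Nb/4}$, and it shifts
$H(\rho)$ by $NbR(\one,\rho)^2/2$. So the definition of $\Lambda_n$
gives, for all $a\in\mathbb R^\QQ$,
\begin{equation}\label{E-LIN}
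\log\E\Big(\sum_re^{a_r}Z_r^+\Big)^{-k}\le\Lambda_n(\pi)-\pi\cdot a
+N\Big(\frac b2\int r^2d\pi-\log2-\frac b4\Big)+\log2 .
\end{equation}

We recall the basic property of Ruelle cascades
\cite[Chapter 2]{Pa}. Let $0<\zeta_1<\dots<\zeta_L<1$. Attach
independent Gaussian vectors to the edges of the tree with leaves
$\alpha\in\mathbb N^L$, with a law that depends only on the depth. Let
$f_L(\alpha)$ be a fixed Lipschitz function of the vectors on the path
to $\alpha$. Put $f_{j-1}=\zeta_j^{-1}\log\E_je^{\zeta_jf_j}$, where
$\E_j$ integrates the $j$-th vector. The unnormalized cascade weights
$v_\alpha$, multiplied by a suitable constant, satisfy
$$
\sum_\alpha v_\alpha e^{f_L(\alpha)}\overset{d}{=}e^{f_0}S,\qquad
\E e^{-\lambda S}=e^{-\lambda^{\zeta_1}} .
$$

For each $r\in\QQ$ take an independent cascade. Its levels are the
points $r=u_0<\dots<u_L=1$ of $\QQ\cap[r,1]$, and
$\zeta_j=\zeta(u_{j-1})$. For $r=1$ take one leaf of weight one. Call
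$S_r$ the corresponding variable $S$; it has index $\zeta(r)$, and
$S_1=1$. The Laplace transform gives
$\Pr(S_r>e^w)\le2e^{-\zeta(r)w}$. Writing $t!$ for Euler's Gamma
function at $1+t$, it also gives
$$
\E S_r^{-\pi_r}=\frac{(\pi_r/\zeta(r))!}{\pi_r!}\le e^{\pi_r},
$$
because $\pi_r\le\zeta(r)$.

Extend $Q$ to the pairs $(r,\alpha)$. Let $\hat Q=Q(r,r')$ if
$r\ne r'$. Let $\hat Q=u_j$ if $r=r'$ and the paths to
$\alpha,\alpha'$ share exactly $j$ edges. Adding independent increments
on the edges, we obtain Gaussian fields $x_i(r,\alpha)$ with covariance
$b\hat Q$ and root values $x_i(r)$. In the same way we obtain an
independent field $y(r,\alpha)$ with covariance $Nb\hat Q^2/2$ and root
values $y(r)$.

Index two processes by the triples $(r,\alpha,\rho)$ with
$R(\one,\rho)=r$:
$$
H(\rho)+y(r,\alpha),\qquad \sum_ix_i(r,\alpha)\rho_i .
$$
Their covariances differ by $\frac{Nb}2(R-\hat Q)^2$, which is
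nonnegative and vanishes on the diagonal. Apply Kahane's inequality
with weights $e^{a_r}v_\alpha$ and $\psi(t)=t^{-k}$. It extends to the
countable sum by monotone convergence. On the second process use
$$
\sum_{R(\one,\rho)=r}e^{\sum_ix_i\rho_i}
\le e^{-Nr\eta_r}\prod_i2\cosh(x_i+\eta_r).
$$
Then apply the cascade identity on both sides, conditionally on $H$
and on the root values. The result is
\begin{equation}\label{E-KAH}
\E\Big(\sum_re^{a_r+y(r)+N\vartheta_r}S_rZ_r^+\Big)^{-k}
\ge\E\Big(\sum_re^{a_r-Nr\eta_r+Y_r}S_r\Big)^{-k},
\end{equation}
where the $S_r$ are independent of each other and of the rest.

Apply (\ref{E-LIN}) at fixed $y$ and $S$, and then average over them.
The logarithm of the left side of (\ref{E-KAH}) is at most
$$
\Lambda_n(\pi)-\pi\cdot a-N\cC+N\int r\eta_r\,d\pi+2 .
$$
Now choose $a_r=Nr\eta_r-z_r-w_r$, with $w_r=\log(4N)/\zeta(r)$. With
probability at least $1/2$ we have $S_r\le e^{w_r}$ for all $r$. So the
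right side of (\ref{E-KAH}) is at least $\Pr(Y\le z)/(2N)$. Since
$\sum_r\pi_r/\zeta(r)\le\log(1/n)\le\log N$, we have
$\pi\cdot w\le C\log^2N$. This proves (\ref{E-STEP1}).

\medskip\noindent\emph{Step 2: the Brownian trial state.} Let
$Q_0(r,r')=r\wedge r'$ and $\eta^0_r=br$. We claim that
\begin{equation}\label{E-STEP2}
\cA(Q_0,\eta^0)=n\PP(\zeta).
\end{equation}
By Girsanov's theorem and the PDE, the density of the law of $X$ with
respect to that of $W$ is
$$
\exp\int_0^1\zeta\,d\Phi(u,W_u)
=2\cosh(W_1)\exp\Big(-n\Phi(0,0)-\int\Phi(r,W_r)\,d\pi\Big).
$$
This has mean one. By evenness we may replace $\cosh W_1$ by $e^{W_1}$
in the mean, and this weight shifts $W_r$ by $br$. Hence
$$
\log\E e^{-U}=n\Phi(0,0)-\log2-b/2 .
$$
Since $\pi((u,1])=1-\zeta(u)$, we get
$$
\cA(Q_0,\eta^0)=n\Phi(0,0)+\frac b2\int_0^1u
\big[-1+2(1-\zeta)+\zeta(\zeta-n)-(1-\zeta)^2\big]du .
$$
The bracket equals $-n\zeta$, which proves (\ref{E-STEP2}).

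The same computation identifies the law of $x+\eta^0$ under the weight
$e^{-U}/\E e^{-U}$. It is the law of $X$ reweighted by $1+\tanh X_1$.
So even functionals have the same mean as under the law of $X$, and
$\Phi_x(r,x(r)+br)$ has mean $\Gamma(r)$.

\medskip\noindent\emph{Step 3: a trial state of low rank.} Brownian
paths would carry too much entropy in Step 4, so we replace them. Put
$p=N^{-1/5}$. Cut $[0,1]$ at the multiples of $p$, and at the points
where $\zeta$ first reaches a multiple of $p$. This gives at most $C/p$
open cells, each of length at most $p$ and of $\pi$-mass at most $p$.

In each cell $(t,t')$ replace the Brownian bridge by a multiple of one
independent standard Gaussian $\gamma'$. That is, for
$r=t+\theta(t'-t)$ put
\begin{equation}\label{E-RANK}
x(r)=W_t+\theta(W_{t'}-W_t)+\sqrt{b(t'-t)\theta(1-\theta)}\;\gamma' .
\end{equation}
Call its covariance $bQ_1$, and let $\Delta=Q_1-Q_0$. Then
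$\Delta(r,r)=0$, and $\Delta(r,r')=0$ unless $r$ and $r'$ lie in the
same open cell. By Cauchy--Schwarz for the bridge, $0\le\Delta\le p$.
In particular
\begin{equation}\label{E-ROW}
\int\Delta(r,r')\,d\pi(r')\le p^2\qquad\mbox{for every }r .
\end{equation}
Let $D(r)=\Gamma(r)-r$ and $\eta^1_r=br-D(r)$. We claim that
\begin{equation}\label{E-STEP3}
\cA(Q_1,\eta^1)\ge n\PP(\zeta)-Cp^4 .
\end{equation}

Put $Q_s=Q_0+s\Delta$ for $0\le s\le1$. Let $\E_s$ be the expectation
for the trial state $(Q_s,\eta^0)$ with the weight $e^{-U}/\E e^{-U}$.
In this step write $m_r=\Phi_x(r,x(r)+br)$, so that
$\partial_rU=\pi_rm_r$, where $\partial_r$ is the derivative in $x(r)$.
Gaussian interpolation reads
$$
\frac d{ds}\E\big[fe^{-U}\big]=\frac b2\sum_{r\ne r'}\Delta(r,r')\,
\E\,\partial_r\partial_{r'}\big(fe^{-U}\big).
$$
With $f=1$ it gives
\begin{equation}\label{E-DER}
\frac d{ds}\cA(Q_s,\eta^0)=\frac b2\iint\Delta(r,r')
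\big[\E_sm_rm_{r'}-Q_s(r,r')\big]d\pi\,d\pi .
\end{equation}
If $f$ depends on one variable $x(r)$ and $|f|+|f'|\le C$, it gives
$|\frac d{ds}\E_sf|\le Cp^2$, by (\ref{E-ROW}). With the end of Step 2,
we conclude that up to errors $O(p^2)$
\begin{equation}\label{E-ONE}
\E_sm_r=\Gamma(r),\qquad\E_sm_r^2=\Gamma(r),\qquad
b\,\E_s\Phi_{xx}(r,x(r)+br)^2=\Gamma'(r).
\end{equation}

Now let $r,r'$ lie in one cell, and put $\epsilon=x(r')-x(r)$. Its
variance is $bv$, where
$$
0\le v=r+r'-2Q_s(r,r')\le|r-r'|\le p .
$$
Its covariance with every $x(u)$ is $O(p)$. Call a function of
$(x(r),x(r'))$ regular if it is $O(1)$ together with its first two
derivatives. The first and second derivatives of $U$ have bounded
absolute sums. So Gaussian integration by parts gives, for regular
$\psi$,
$$
\E_s[\epsilon\psi]=O(p),\qquad
\E_s[\epsilon^2\psi]=bv\,\E_s\psi+O(p^2).
$$
By (F1) and Taylor's formula there are regular $\psi_1,\psi_2,\psi_3$
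with
$$
m_{r'}-m_r=\epsilon\psi_1+p\psi_2,\qquad
\psi_1^2=\Phi_{xx}(r,x(r)+br)^2+\epsilon\psi_3 .
$$
Hence $\E_s(m_{r'}-m_r)^2=v\Gamma'(r)+O(p^2)$. With (\ref{E-ONE}),
$$
\E_sm_rm_{r'}-Q_s(r,r')=\tfrac12\big[D(r)+D(r')-vD'(r)\big]+O(p^2).
$$
Since $D'$ is Lipschitz, $v|D'(r)|\le|D(r)-D(r')|+Cp^2$. So
(\ref{E-STEP2}), (\ref{E-ROW}) and (\ref{E-DER}) give
$$
\cA(Q_1,\eta^0)\ge n\PP(\zeta)-Cp^2\int|D|\,d\pi-Cp^4 .
$$

We do not know that $D$ is small, but the change from $\eta^0$ to
$\eta^1$ pays for it. By Jensen's inequality, $\Phi_{xx}\le1$ and
(\ref{E-ONE}),
\begin{align*}
\cA(Q_1,\eta^1)-\cA(Q_1,\eta^0)
&\ge\int\Big[D(r)(\E_1m_r-r)-\frac{D(r)^2}2\Big]d\pi\\
&\ge\int\Big[\frac{D^2}2-Cp^2|D|\Big]d\pi .
\end{align*}
Adding the last two bounds and using $D^2/2-Cp^2|D|\ge-C'p^4$ proves
(\ref{E-STEP3}).

\medskip\noindent\emph{Step 4: the choice of $z$.} For the trial state
$(Q_1,\eta^1)$ we claim that there is $z$ with
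\begin{equation}\label{E-STEP4}
\log\Pr(Y\le z)-\pi\cdot z\ge N\log\E e^{-U}-CN^{1/5}\log^2N .
\end{equation}
Let $\tilde\Pr$ be the law with density proportional to
$e^{-\pi\cdot Y}$. Under it the sites are still independent. At one
site the density is at most $C$, because $U\ge0$ and $\E U\le C$.

Fix a cell $(t,t')$ and let $\gamma$ be the normalized increment of $W$
over it. For $r\in[t,t')$ put $\epsilon=x(r)+\eta_r^1-W_t-\eta^1_t$.
Since $\eta^1$ is Lipschitz, (\ref{E-RANK}) shows that $\epsilon$ is a
linear combination of $1,\gamma,\gamma'$ with deterministic
coefficients $O(\sqrt p)$. By the PDE and (F1),
\begin{align*}
\Phi(r,x(r)+\eta^1_r)={}&\Phi+\epsilon\Phi_x
+\frac{\epsilon^2-b(r-t)}2\,\Phi_{xx}
-\frac b2\,\Phi_x^2\int_t^r\zeta\,du\\
&+O\big(p^{3/2}(1+|\gamma|+|\gamma'|)^3\big),
\end{align*}
where $\Phi$ and its derivatives on the right are taken at
$(t,W_t+\eta_t^1)$. The explicit terms are a combination of eleven
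random variables that do not depend on $r$ in the cell. The point $r=1$
needs one more variable. Summing over the sites,
$$
Y_r=\sum_lc_{rl}T_l+\mathcal R_r .
$$
Here there are at most $C/p$ variables $T_l$, with
$\tilde\E|T_l|\le CN$. The $c_{rl}$ are deterministic, and
$\sum_l|c_{rl}|\le C$.

Each $\mathcal R_r$ is a sum of $N$ independent terms. By the
Marcinkiewicz--Zygmund inequality, the $L^j(\tilde\Pr)$ norm of
$\mathcal R_r-\tilde\E\mathcal R_r$ is at most $Cj^2\sqrt N\,p^{3/2}$
for $j\ge2$. Take $j$ of order $\log N$. Then
$\mathcal R^*=\max_r|\mathcal R_r-\tilde\E\mathcal R_r|$ satisfies
$$
\tilde\E\mathcal R^*\le C\sqrt N\,p^{3/2}\log^2N=CN^{1/5}\log^2N .
$$

Let $\omega$ be the integer vector formed by the $\lfloor T_l\rfloor$
and $\lceil\mathcal R^*\rceil$. Each entry has mean absolute value at
most $CN$. So the entropy $\mathcal H$ of $\omega$ under $\tilde\Pr$ is
at most $Cp^{-1}\log N$. Define
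$$
\hat Y_r(\omega)=\sum_lc_{rl}\lfloor T_l\rfloor+\sum_l|c_{rl}|
+\tilde\E\mathcal R_r+\lceil\mathcal R^*\rceil,\qquad
z=\tilde\E\hat Y .
$$
Then $Y\le\hat Y(\omega)$ always, and
$z_r\le\tilde\E Y_r+CN^{1/5}\log^2N$.

Each $Y_r$ is a convex function of the underlying Gaussians. By
Pr\'ekopa's theorem $\mathcal L(z')=\log\Pr(Y\le z')$ is concave. Also
$\mathcal L(\hat Y(\omega))\ge\log\Pr(\omega)$, where $\Pr(\omega)$ is
the probability of the value $\omega$. Write $\mathcal K$ for the
relative entropy of $\tilde\Pr$ with respect to $\Pr$. It bounds the
relative entropy of the two laws of $\omega$. So Jensen's inequality
gives
$$
\mathcal L(z)\ge\tilde\E\log\Pr(\omega)\ge-\mathcal H-\mathcal K
=-\mathcal H+\pi\cdot\tilde\E Y+N\log\E e^{-U}.
$$
This proves (\ref{E-STEP4}). Since $Np^4=N^{1/5}$, the proposition
follows from (\ref{E-STEP1}), (\ref{E-STEP3}) and (\ref{E-STEP4}).
\end{proof}

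\subsection{Proof of Theorem \ref{T2}\label{S-T2}}

We may take $N$ large. Put $n=\delta_N$, so that
$N^{1/5}\log^2N=Nn^6$. Let $0\le h\le N^{1/5}$, and define
$$
\pi=-\nabla M_0(h),\qquad\pi'=-\nabla M_{2n}(0).
$$
Since $M_0(h)\le0$, (\ref{E-DUAL}) gives $\Lambda_0(\pi)\le N^{1/5}$.
With (F4) and Lemma \ref{L-PAR}(b) it also gives
$\Lambda_{2n}(\pi')\le2nN(\PP_0+Cn^5)$. By Cauchy--Schwarz
$M_n\le\frac12(M_0+M_{2n})$, and therefore
$$
\Lambda_n\Big(\frac{\pi+\pi'}2\Big)
\le\frac{\Lambda_0(\pi)+\Lambda_{2n}(\pi')}2\le nN(\PP_0+Cn^5).
$$
Apply Proposition \ref{P-MAIN} to $\pi'$ and to $(\pi+\pi')/2$. It
shows that $\PP$ is at most $\PP_0+Cn^5$ at both $\zeta_{\pi'}$ and
$(\zeta_\pi+\zeta_{\pi'})/2$. By Lemma \ref{L-PAR}(c) and the triangle
inequality,
\begin{equation}\label{E-NORM}
\|\zeta_\pi-\zeta_*\|^2\le C\delta_N^5 .
\end{equation}

We turn this into a pointwise bound. If a function $f$ has constant
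sign and modulus at least $\alpha$ on an interval of length $\delta_N$,
then $\|f\|^2\ge\alpha^2\delta_N^3/12$. Let
$|u-q_{EA}|\ge\delta_N$. Apply this remark to $\zeta_\pi-\zeta_*$ on
$(u,u+\delta_N)$ and on $(u-\delta_N,u)$. The monotonicity of
$\zeta_\pi$ and Lemma \ref{L-PAR}(a) give
$$
\zeta_*(u)-C\delta_N\le\zeta_\pi(u-)\le\zeta_\pi(u)
\le\zeta_*(u)+C\delta_N .
$$
The lower bound is trivial for $u<\delta_N$, and the upper bound is
trivial for $u>q_{EA}$, so the intervals we need stay inside $[0,1]$.
Thus $|\pi(A)-\mu(A)|\le C\delta_N$. At $h=0$ we have $\pi=P_N$, which
proves (\ref{E-LOCAL}).

Now take $h=\ell1_A$ and integrate in $\ell$. Write $V=V(A)$ and
$$
\Theta_\ell=\frac1{1+(e^\ell-1)e^{-V}} .
$$
For $0\le\ell\le N^{1/5}$ we obtain
\begin{equation}\label{E-TRANS}
\log\E\langle\Theta_\ell\rangle=M_0(\ell1_A)
=-\ell\big(\mu(A)+O(\delta_N)\big).
\end{equation}
If $V\le x$ then $\Theta_{x+1}\le1/2$. So
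$\Pr(V\le x)\le2(1-\E\langle\Theta_{x+1}\rangle)$, which gives
(\ref{E-LOW}); that bound is trivial when $x+1>N^{1/5}$. If $V\ge x$
then $\Theta_x\ge1/2$. By concavity $M_0(x1_A)\le-xP_N(A)$ for all
$x$, which gives (\ref{E-UP}).

Finally take $A=A_N$ and $\ell=x/\mu(A_N)$ with $x>0$ fixed. Then
$\ell\to\infty$, and (\ref{E-TRANS}) gives
$\E\langle\Theta_\ell\rangle\to e^{-x}$. For each $\varepsilon>0$,
$\Theta_\ell$ tends uniformly to one on $\{V\ge(1+\varepsilon)\ell\}$
and to zero on $\{V\le(1-\varepsilon)\ell\}$. Since $x$ is arbitrary,
$\Pr(\mu(A_N)V>x)\to e^{-x}$. \qed

\section{Dynamical versus Static Results\label{S-DYN}}

A local Monte Carlo run cannot jump over a valley. For each sample let
$(\sigma_t)$ be any Markov chain that preserves the Gibbs measure and
flips at most one spin at each step. Start it in equilibrium. Let
$\rho$ be an independent equilibrium configuration of the same sample,
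and put $q(t)=R(\rho,\sigma_t)$. Let $\tau_N\ge1$ be deterministic.

\begin{corollary}\label{C-DYN}
Let $\beta>1$.
\begin{enumerate}
\item[(a)] Suppose that $\log\tau_N=o(N^{1/6})$. With probability
tending to one, $q(t)$ keeps its sign for all $t\le\tau_N$. If the
chain is reversible, then with probability tending to one its inverse
spectral gap exceeds $\tau_N$. This holds for Gaussian and for $\pm1$
couplings.
\item[(b)] Suppose that $\log\tau_N=o(1/\delta_N)$ and that the
couplings are Gaussian. Then
$\max_{t\le\tau_N}|q(t)-q(0)|\to0$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $x=\log(N\tau_N)$. The overlap moves by at most $2/N$ in one step,
so it cannot cross a point of $\pm\QQ$ without visiting it.

(a) By (\ref{E-SIXTH}), or its $\pm1$ version,
$P_{N,J}(\{0\})\le e^{-x}$ with probability tending to one. For such a
sample, stationarity shows that $q(t)$ vanishes for some $t\le\tau_N$
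with probability at most $(\tau_N+1)e^{-x}\le2/N$.

The function ${\rm sgn}\,R(\rho,\cdot)$ has variance
$1-\nu_\rho(\{0\})$, and its Dirichlet form is at most
$\nu_\rho(\{0\})$. Averaging over $\rho$ bounds the spectral gap by
$e^{-x}/(1-e^{-x})$.

(b) Fix $\varepsilon>0$. Choose $O(1/\varepsilon)$ points $r\in\QQ$,
including $0$, that leave no gap longer than $\varepsilon$ in $[0,1]$
and stay at distance at least $\varepsilon/4$ from $q_{EA}$. By
(\ref{E-LOW}), with probability tending to one
$\nu_\rho(\{r\})\le e^{-x}$ at all of them. Given the sample and
$\rho$, the probability that $|q(t)|$ visits one of them by time
$\tau_N$ is then $O(1/(\varepsilon N))$. If it visits none,
$|q(t)-q(0)|\le\varepsilon$ throughout.
\end{proof}

Part (a) concerns the reversal of the whole system. Part (b) shows that
the modulus of the overlap is frozen as well, although its equilibrium
law is spread over all of $[0,q_{EA}]$. Both are lower bounds on times,
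so they are compatible with the growth $\log\tau\sim N^{1/3}$ measured
in \cite{BM}.

\section{Conclusions\label{S-CON}}

The flat branch of the coupled replica free energy is flat only at
order $N$. In a typical sample of the zero field model the valley of
$P_{N,J}$ at $q=0$ is at least of the order of the free energy
fluctuations, which is $N^{1/6}$. Seen from a typical configuration,
each given overlap below $q_{EA}$ typically costs at least
$N^{2/15-o(1)}$. On wider shrinking windows the cost has an exponential
limit law, and it is much larger than the annealed cost.

We have not proved matching upper bounds at a single value of $q$. We
expect the exponent $1/6$ to be the true one at $q=0$. We do not expect
$2/15$ to be optimal, and the error term in Theorem \ref{T3} suggests
$1/5$ in the interior. These are conjectures.

The scaling of the tail in the variable $N(q-q_{EA})^3$ studied in
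\cite{BFM} also remains open. From (\ref{E-NORM}) at $h=0$ we get only
$$
P_N([q_{EA}+\varepsilon,1])\le C\big(\delta_N^5/\varepsilon^3\big)^{1/2},
$$
which is small for $\varepsilon\ge N^{-2/9+o(1)}$ rather than at the
predicted scale $N^{-1/3}$.

\end{document}
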